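# Nonparametric Shift-Share Research Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shift-share regression with exogenous shocks yields one linear coefficient, whose precision is governed by the effective number of shocks. We give conditions under which linearity and constant effects can be dropped at no first-order cost. Potential outcomes are arbitrary bounded functions of the instrument and may be related to the exposure shares in any way. Shocks are iid with an unknown smooth, positive density and a finite fourth moment. Each observation has three non-negligible shares, and exposure is dispersed over shocks and over pairs of shocks. We construct an estimator of the average response curve, on fixed or slowly shrinking windows, whose error is asymptotically that of a linear shock-level regression. Given a first stage, local average treatment effects are then estimable at the rate of linear shift-share IV, with shock-level standard errors. If the linear constant-effects model is true, the two estimators are asymptotically equivalent. Three shares are needed: with two, no estimator has this error representation in general.

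## 1 Introduction

Shift-share instruments turn a set of shocks into variation across regions, firms or individuals. Borusyak, Hull and Jaravel (2022; hereafter BHJ) show that exogenous shocks make such an instrument valid even when the exposure shares are endogenous. They do so by rewriting the shift-share IV (SSIV) estimator as a regression across shocks. Adão, Kolesár and Morales (2019; hereafter AKM) develop the corresponding inference.

This theory concerns a single linear coefficient. Under nonlinear responses, BHJ's Proposition A1 interprets the coefficient as a convex average of causal effects, taking a law of large numbers as given. It does not say whether large shocks act differently from small ones, or what the effect is for those who comply between two chosen values of the instrument. The analogy with a shock-level experiment suggests that such questions are expensive, since an experiment with $N$ units estimates a curve more slowly than $N^{-1/2}$.

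We show that they need not be. Our main result is a nonparametric counterpart of the BHJ equivalence. We construct an estimator of the average potential outcome near an instrument value $t$. To first order, its error is $t-\mu$ times the coefficient in a linear placebo regression of those potential outcomes on the instrument, where $\mu$ is the mean shock. Individual responses need not be smooth, monotone or alike.

The result has three implications. First, response curves and local average treatment effects (LATEs) can be estimated at the rate of linear SSIV. Second, when the linear constant-effects model holds, the nonparametric estimator has the same limit distribution as conventional SSIV, although it may use a vanishing fraction of the outcomes. Third, when effects are constant and the average first stage is nonlinear, the leading error can be cancelled, so the shock-level rate can be beaten. We also give standard errors that are asymptotically exact under heterogeneous effects whenever the leading error is nondegenerate and no shock dominates it.

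These gains require more of the design than BHJ do. Shocks must be iid with a smooth, positive density, and must affect outcomes through the instrument, as in Imbens and Angrist (1994) and Angrist, Graddy and Imbens (2000). Potential outcomes must be bounded. Each observation needs three sizable shares, and few pairs of observations can have two shocks in common. In balanced designs the last condition calls for many more observations than shocks.

The analysis draws on several literatures. Doudchenko et al. (2020) apply the generalized propensity score of Hirano and Imbens (2004) to exposure-response curves in bipartite experiments, and Harshaw et al. (2023) study linear responses in that setting. Borusyak and Hull (2023) use counterfactual shocks to recenter nonlinear instruments. Garzon and Possebom (2025) allow nonlinear effects in shift-share designs with exogenous shares. Gao and Xu (2026) improve on the shock-level rate in a linear model by using low-rank structure in the shares.

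It is also known that kernel estimators can converge at a parametric rate when each observation combines several independent draws (Frees 1994; Giné and Mason 2007; Graham, Niu and Powell 2024; Cattaneo, Feng and Underwood 2024). That mechanism explains our rate. The main new step is a set of weights that makes the leading error linear in the shocks, which removes the loss in the constant as well. The weights solve a signed version of the joint mixability problem of Wang and Wang (2016).

Section 2 describes the setting and Section 3 gives the main result. Sections 4 and 5 cover its applications and inference. Section 6 gives lower bounds, and Section 7 concludes.

## 2 Setting and Motivation

### 2.1 Potential Outcomes and the Target

There are $L$ observations and $N$ shocks. The instrument is $z_\ell=\sum_n s_{\ell n}g_n$, with $s_{\ell n}\ge0$ and $\sum_n s_{\ell n}=1$. We observe the shares, the shocks, an outcome $y_\ell=y_\ell(z_\ell)$ and possibly a treatment $x_\ell=x_\ell(z_\ell)$. The functions $y_\ell(\cdot)$ and $x_\ell(\cdot)$ are unknown and measurable. We condition on them and on the shares, so share endogeneity is unrestricted.

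Given fixed regression weights $e_\ell\ge0$ summing to one, define
$$s_n=\sum_\ell e_\ell s_{\ell n},\qquad c_\ell=\sum_n s_{\ell n}^2,\qquad \bar c=\sum_\ell e_\ell c_\ell,\qquad \omega_\ell=\frac{e_\ell c_\ell}{\bar c}.$$
The average response curve is $m_y(u)=\sum_\ell\omega_\ell y_\ell(u)$. Any desired population weights $\omega_\ell$ are obtained by setting $e_\ell\propto\omega_\ell/c_\ell$. For a chosen function $K$, the target is
$$\theta=\int K(u)\,m_y(u)\,du .$$
The leading choices of $K$ are a kernel of width $h$ centered at a point and a difference of two such kernels.

### 2.2 Why New Weights Are Needed

Nonlinearity already causes trouble for the linear coefficient. Let there be one equally weighted observation for each triple of standard normal shocks, with shares $1/3$, and let $y_\ell=z_\ell^2$. The population regression on $z_\ell$ has slope zero and residual $\varepsilon_\ell=z_\ell^2-1/3$. For a shock $n$ in the triple,
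$$\mathbb E[z_\ell\varepsilon_\ell\mid g_n]=\frac{g_n^3+3g_n}{27},\qquad \frac{g_n}{3}\,\mathbb E[\varepsilon_\ell\mid g_n]=\frac{g_n^3-g_n}{27}.$$
By Hoeffding's (1948) limit theorem, the first expression determines the variance of the regression slope. The usual exposure-robust formula uses the second. Their second moments are in the ratio $42/10$, so a nominal 95% interval has limiting coverage of about 66%.

We therefore look for weights $W_\ell=W_\ell(g)$ under which the shock-level structure survives. Let the shocks be iid with mean $\mu$ and variance $\sigma^2$. Unbiasedness for every response function requires $\mathbb E[W_\ell\varphi(z_\ell)]=\int\varphi$ for all bounded, compactly supported $\varphi$. Applying this to $(u-\mu)\varphi(u)$ gives
$$\sum_n s_{\ell n}\operatorname{Cov}\big(W_\ell\varphi(z_\ell),g_n\big)=\int(u-\mu)\varphi(u)\,du .$$
Some dependence on individual shocks is thus unavoidable. By Cauchy–Schwarz, the sum over $n$ of the variances of $\mathbb E[W_\ell\varphi(z_\ell)\mid g_n]$ would be smallest if
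$$\mathbb E[W_\ell\varphi(z_\ell)\mid g_n]=\int\varphi(u)\big[1+\lambda_\ell(u)s_{\ell n}(g_n-\mu)\big]du,\qquad \lambda_\ell(u)=\frac{u-\mu}{\sigma^2c_\ell}.\tag{1}$$
Inverse propensity weights do not generally satisfy (1). We show that, given three sizable shares, other weights satisfy it to any desired accuracy.

## 3 A Nonparametric SSIV Framework

### 3.1 Assumptions

Fix constants $B$ and $\kappa>0$, a nondegenerate compact interval $I$, and a continuous function $f_0>0$. Everything else may change along the asymptotic sequence, so all limits are uniform over the configurations allowed below.

**Assumption 1** *(Random shocks).* The $g_n$ are iid with an unknown density $f\ge f_0$. It has four continuous derivatives, $|f^{(r)}|\le B$ for $0\le r\le4$, and $\mathbb E g_n^4\le B$.

**Assumption 2** *(Three shares and bounded responses).* Every observation has three shares of at least $\kappa$, and $|y_\ell(u)|\le B$ on $I$.

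**Assumption 3** *(Many shocks and many pairs).* $K$ is supported in $I$, with $\int|K|\le B$ and $|K|\le B/h$ for some $h\in(0,1]$. Moreover $H\to0$ and $H_2/(hH)\to0$, where
$$H=\sum_n s_n^2,\qquad H_2=\sum_{n\ne n'}\Big(\sum_\ell e_\ell s_{\ell n}s_{\ell n'}\Big)^2 .$$

The remaining shares are unrestricted, so the share matrix may have no zeros. $H$ is the Herfindahl index of BHJ, and $\sqrt H$ is the rate of linear SSIV. $H_2$ is the analogous index for pairs of shocks. The ratio $H_2/H$ also appears in AKM's treatment of heterogeneous linear effects.

For a benchmark, let $e_\ell=1/L$ and permute each observation's shares independently at random. Then $H\ge 1/N$, $\mathbb EH\le 1/N+1/L$ and $\mathbb EH_2\le 1/L+1/(N(N-1))$. The limits in Assumption 3 hold in probability if $Nh\to\infty$ and $Lh/N\to\infty$.

### 3.2 Three Shocks Suffice

Conditioning on the instrument distorts the distribution of each shock. The next result shows that signed weights can undo all of this distortion except a linear tilt.

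**Proposition 1.** *Let $a\in(0,\infty)^3$ and $\bar a=a_1+a_2+a_3$. Let $q$ be a compactly supported $C^4$ density with mean $\mu_q$ and variance $\sigma_q^2$, and put*
$$q_j(v,\zeta)=q(\zeta)\Big[1+\frac{a_j(\zeta-\mu_q)(v-\bar a\mu_q)}{\sigma_q^2|a|^2}\Big].$$
*The function $w$ defined in (3) satisfies, for $j=1,2,3$ and every bounded measurable $\varphi(v,\zeta)$ that vanishes for large $|v|$,*
$$\int_{\mathbb R^3}w(\xi)\,\varphi(a\cdot\xi,\xi_j)\,d\xi=\iint q_j(v,\zeta)\,\varphi(v,\zeta)\,dv\,d\zeta .\tag{2}$$

*Proof.* For each $v$ we have $\int q_j\,d\zeta=1$ and $\sum_ja_j\int\zeta q_j\,d\zeta=v$. The function $w_0(\xi)=a_3\,q_1(a\cdot\xi,\xi_1)\,q_2(a\cdot\xi,\xi_2)$ satisfies (2) for $j=1,2$. For $j=3$ it satisfies (2) with $q_3$ replaced by
$$\tilde q(v,\zeta)=\frac{a_3}{a_2}\int q_1(v,r)\,q_2\Big(v,\frac{v-a_1r-a_3\zeta}{a_2}\Big)dr .$$
The two identities imply that $\tilde q(v,\cdot)$ and $q_3(v,\cdot)$ have the same mass and the same first moment. Hence
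$$D(v,\zeta)=\int_{-\infty}^{\zeta}(\zeta-r)(q_3-\tilde q)(v,r)\,dr$$
vanishes for $\zeta$ outside the convex hull of their supports, and $\partial_\zeta^2D=q_3-\tilde q$. Define
$$w=w_0+T_1T_2G,\qquad G(\xi)=a_2\,q(\xi_1)\,D(a\cdot\xi,\xi_3),\qquad T_i=\partial_3-\frac{a_3}{a_i}\partial_i .\tag{3}$$
Both $w_0$ and $G$ have bounded support on each set where $a\cdot\xi$ is bounded. It therefore suffices to check (2) for smooth $\varphi$, and we may integrate by parts. The operator $T_2$ annihilates $\varphi(a\cdot\xi,\xi_1)$, and $T_1$ annihilates $\varphi(a\cdot\xi,\xi_2)$. Finally, $T_1T_2$ maps $\varphi(a\cdot\xi,\xi_3)$ to $(\partial_\zeta^2\varphi)(a\cdot\xi,\xi_3)$. So the correction leaves the cases $j=1,2$ unchanged and adds $q_3-\tilde q$ when $j=3$. ∎

### 3.3 Estimator Equivalence

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$, and write $\chi_M=\chi(\cdot/M)$. The estimator has two tuning choices. One is a cutoff $M\ge1$ with $I\subset[-M,M]$. The other is a finite set $\mathcal P$ of smooth positive functions on $[-11M/\kappa^2,11M/\kappa^2]$. Let $\|\cdot\|_{C^3}$ denote the $C^3$ norm on that interval.

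*Step 1: pilot density.* Let $\hat f$ be the Gaussian kernel density estimate from the $N_0=\lceil\sqrt N\rceil$ shocks with the smallest $s_n$, with bandwidth $N_0^{-1/10}$. Let $p$ be the element of $\mathcal P$ closest to $\hat f$ in $C^3$, and let $q$ be the density proportional to $\chi_Mp$. Rounding the pilot in this way is Le Cam's discretization device.

*Step 2: weights.* Let $J_\ell$ index the three largest shares of $\ell$, and let $w_\ell$ be the function (3) for those shares. Put $\tau_\ell=\sum_{n\notin J_\ell}s_{\ell n}g_n$ and $\tau_\ell^\circ=\sum_{n\notin J_\ell}s_{\ell n}(g_n-\mu_q)$, and set
$$W_\ell(g)=\chi_M(z_\ell)\,\chi_M(\tau_\ell)\Big[1+\frac{(z_\ell-\mu_q)\tau_\ell^\circ}{\sigma_q^2c_\ell}\Big]\frac{w_\ell(g_{J_\ell})}{\prod_{j\in J_\ell}p(g_j)} .\tag{4}$$
The numerator vanishes unless $|g_j|\le10M/\kappa^2$ for all $j\in J_\ell$, and we set $W_\ell=0$ otherwise.

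*Step 3: normalization.* Let $g^*$ have iid coordinates that take the value $g_n$ with probability $s_n$, and let $z^*_\ell$ be the resulting instrument. Let $\psi$ be smooth and compactly supported, with integral one and zero first and second moments. With $b=H^{1/5}$ and the function $W_\ell$ held fixed, define
$$\hat A_\ell(u)=\mathbb E^*\Big[W_\ell(g^*)\,\frac1b\,\psi\Big(\frac{z_\ell^*-u}{b}\Big)\Big],\qquad 
\hat\theta=\sum_\ell\omega_\ell\,\frac{K(z_\ell)W_\ell(g)}{\max\{\hat A_\ell(z_\ell),1/4\}}\;y_\ell .$$

To state the result, define the non-random quantities
$$y_\ell^\dagger=\int K(u)(u-\mu)\,y_\ell(u)\,du,\qquad r_n=\frac{\sum_\ell e_\ell s_{\ell n}y_\ell^\dagger}{\sigma^2\bar c},\qquad R_n=r_n-s_n\sum_{n'}r_{n'} .$$

**Proposition 2.** *There is a rule for choosing $(M,\mathcal P)$, depending only on $(B,\kappa,f_0,I)$ and the known number $H+H_2/(hH)$, such that under Assumptions 1–3*
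$$\hat\theta-\theta=\sum_nR_n(g_n-\mu)+o_p(\sqrt H).\tag{5}$$
*Moreover $R_n=O(s_n)$ uniformly in $n$, so $\hat\theta-\theta=O_p(\sqrt H)$.*

*Proof.* See Appendices A.1–A.4.

Let $y_\ell^{\dagger\perp}$ be $y^\dagger_\ell$ minus its $e_\ell$-weighted mean. The leading term in (5) equals $\sum_\ell e_\ell z_\ell y_\ell^{\dagger\perp}/(\sigma^2\bar c)$. To first order, this is the coefficient from a linear shift-share regression of the predetermined variable $y_\ell^\dagger$ on $z_\ell$. Heterogeneity and nonlinearity enter only through this one number per observation.

## 4 Extensions

### 4.1 Response Curves and Distributions

Values of the curve at a point require smoothness of the average response only. Let $t$ be interior to $I$. Suppose that $|m_y(u)-P(u)|\le B|u-t|^\alpha+o(\sqrt H)$ uniformly on $I$, for a polynomial $P$ of degree less than $\alpha$. A kernel of sufficiently high order and bandwidth $h$ then has bias $O(h^\alpha)+o(\sqrt H)$.

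If $H\to 0$ and $H_2=o(H^{1+1/(2\alpha)})$, we can choose $H_2/H\ll h\ll H^{1/(2\alpha)}$. Equation (5) then holds with $\theta$ replaced by $m_y(t)$. In the benchmark design this gives the rate $N^{-1/2}$ whenever $\alpha>1/2$ and $L\gg N^{1+1/(2\alpha)}$. Using indicators of $y_\ell$ as outcomes gives the corresponding result for distributions of potential outcomes.

### 4.2 Instrumental Variables

Square brackets will indicate the variable to which a construction is applied. For $K$ with $\int K=0$, let
$$\beta_K=\frac{\int Km_y}{\int Km_x},\qquad\hat\beta_K=\frac{\hat\theta[y]}{\hat\theta[x]} .$$
Suppose, for example, that $K$ is the uniform density on $[t',t'+h]$ minus that on $[t,t+h]$, with $t<t'$. If $y_\ell(u)=Y_\ell(x_\ell(u))$ and each $x_\ell(\cdot)$ is nondecreasing, then $\beta_K$ is a convex average of slopes of the $Y_\ell$. With a binary treatment it is the LATE for observations that switch between $t+r$ and $t'+r$, pooled over $r\in[0,h]$. No smoothness is needed.

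**Proposition 3.** *Suppose Assumptions 1–3 hold for both $y$ and $x$, that $\int K=0$, and that $|\int Km_x|$ is bounded away from zero.*

*(a) With no further restriction,*
$$\hat\beta_K-\beta_K=\frac{\sum_nR_n[y-\beta_Kx]\,(g_n-\mu)}{\int Km_x}+o_p(\sqrt H).$$

*(b) If $y_\ell(u)=\beta x_\ell(u)+\varepsilon_\ell$ and $x_\ell(u)=x_\ell^0+\pi_\ell u$ for all real $u$, then $\hat\beta_K-\hat\beta_{\rm SSIV}=o_p(\sqrt H)$. Here $\hat\beta_{\rm SSIV}$ is the $e_\ell$-weighted SSIV estimator with a constant.*

*(c) If $y_\ell(u)=\beta x_\ell(u)+\varepsilon_\ell$ and $\int uK(u)\,du=0$, then $\hat\beta_K-\beta=o_p(\sqrt H)$.*

*Proof.* The estimator is linear in the outcome, so $\hat\beta_K-\beta_K=\hat\theta[y-\beta_Kx]/\hat\theta[x]$. Since $\beta_K$ is bounded, (a) follows from Proposition 2. Under constant effects $\beta_K=\beta$ and $\varepsilon_\ell^\dagger=\varepsilon_\ell\int uK$, which gives (c).

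In (b), $\int Km_x=\bar\pi\int uK$ with $\bar\pi=\sum_\ell\omega_\ell\pi_\ell$. The leading term in (a) is therefore $\sum_\ell e_\ell z_\ell\varepsilon_\ell^\perp/(\sigma^2\bar c\bar\pi)$. The SSIV error has the same numerator and the denominator $\sum_\ell e_\ell z_\ell x_\ell^\perp$. Up to $O_p(\sqrt H)$, this denominator is $\sum_\ell e_\ell\pi_\ell(z_\ell-\mu)^2$. That quadratic form has mean $\sigma^2\bar c\bar\pi$. Its variance is at most a constant times $\sum_{n,n'}(\sum_\ell e_\ell s_{\ell n}s_{\ell n'})^2\le H$. ∎

Part (b) is the sense in which the linear model can be dropped at no cost. The benchmark is conventional SSIV, which need not be the most efficient linear estimator.

Part (c) applies whenever $m_x$ converges in $L^2(I)$ to a non-affine function. One can take $K$ proportional to the residual from projecting that limit on $1$ and $u$, or to any bounded approximation of it that is orthogonal to both. This gain relies on constant effects.

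By linearity, one may also subtract a fixed number of bounded, predetermined controls from $y_\ell$, with coefficients that converge in probability. When $\int K=0$ this leaves the target unchanged and replaces $y_\ell$ by the adjusted outcome in (5).

## 5 Shock-Level Inference

To estimate $r_n$ we must average over the observations exposed to shock $n$, all of which saw the same $g_n$. Their other shocks supply the missing variation. Let $j=j(\ell,n)$ be the first element of $J_\ell\setminus\{n\}$, and let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and variance of the shocks. Define
$$\hat r_n=\frac1{\hat\sigma^2\bar c}\sum_\ell e_\ell s_{\ell n}\,K(z_\ell)(z_\ell-\hat\mu)\,y_\ell\,\frac{s_{\ell j}\chi_M(g_j)}{\hat f(g_j)},$$
and put $\hat R_n=\hat r_n-s_n\sum_{n'}\hat r_{n'}$ and $\widehat{se}^{\,2}=\hat\sigma^2\sum_n\hat R_n^2$.

**Proposition 4.** *The tuning rule in Proposition 2 can be chosen so that, under Assumptions 1–3, also $\sum_n(\hat R_n-R_n)^2=o_p(H)$. If in addition $\max_ns_n^2/H\to0$ and $\liminf\sum_nR_n^2/H>0$, then*
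$$(\hat\theta-\theta)/\widehat{se}\ \xrightarrow{d}\ \mathcal N(0,1).$$

*Proof.* See Appendix A.5.

In the setting of Proposition 3, linearity gives the same conclusion for $\hat\beta_K$ with standard error $\widehat{se}[y-\hat\beta_Kx]/|\hat\theta[x]|$. The nondegeneracy condition then applies to $y-\beta_Kx$, which excludes case (c).

## 6 Limits of the Framework

**Proposition 5.** *Let potential outcomes range over all functions bounded by 2 on $I$, and let the shock density be known.*

*(a) Two shares do not suffice. Take standard normal shocks, one equally weighted observation with shares $(1/2,1/2)$ for each pair of shocks, and $K=\mathbf 1_{[1,2]}$. Assumption 3 holds, but no estimator satisfies (5) uniformly over potential outcomes.*

*(b) The rate $N^{-1/2}$ cannot be improved. Let Assumption 1 hold, with $\int K=0$ and $|\int uK|$ bounded away from zero. There is $c>0$ such that, for large $N$, any shares and any estimator, some potential outcomes give an error of at least $cN^{-1/2}$ with probability at least $1/5$.*

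*(c) Narrow windows need many observations. Let Assumption 1 and the share condition in Assumption 2 hold, with $\omega_\ell=1/L$. Let $K$ be a uniform density on a window of length $h\to0$, with $Lh\ge1$. Then the conclusion of (b) holds for large $L$, with $(Lh)^{-1/2}$ in place of $N^{-1/2}$.*

*Proof.* See Appendix A.6.

Thus the rate in Proposition 2 is optimal for such contrasts when $H$ is of order $1/N$. In the benchmark design, the condition $Lh/N\to\infty$ is close to necessary for that rate.

## 7 Conclusion

When observations mix three or more random shocks in many different combinations, a shift-share design reveals more than an experiment on the shocks alone. Under Assumptions 1–3, heterogeneous and nonlinear responses can be estimated with the same shock-level error representation as a linear coefficient.

The results are first-order asymptotics. The tuning rule is shown to exist but is not given in closed form, and the weights can be large where shocks are rare. We have not studied finite-sample performance. Shocks with differing distributions, and shocks that affect outcomes other than through the instrument, are not covered.

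## A Appendix Proofs

Constants $C_0$ depend only on $(B,\kappa,f_0,I)$. Constants $C$ may also depend on $(M,\mathcal P)$, which stay fixed until the end of Appendix A.4. Note that $\sigma^2\ge1/C_0$, $\omega_\ell\le C_0e_\ell$, $|R_n|\le C_0s_n$ and $N\ge1/H$.

### A.1 Covariances

Call $W_\ell$ *regular* if it is a $C^4$ function of the four variables $(g_{J_\ell},\tau_\ell)$ whose derivatives of orders zero to four are bounded by $C$. For fixed $p\in\mathcal P$, the weights (4) are regular. Indeed, they have a common compact support and are jointly smooth in these variables and in $(a,c_\ell)$, which ranges over a compact set.

For $j\in J_\ell$, changing variables from $g_j$ to $z_\ell$ gives $\mathbb E[\varphi(z_\ell)W_\ell\mid g_{-j}]=\int\varphi(u)U_{\ell j}(u,g_{-j})\,du$, where
$$U_{\ell j}=\frac{W_\ell(g)f(g_j)}{s_{\ell j}}\quad\text{evaluated at}\quad g_j=\frac{u-\sum_{n\ne j}s_{\ell n}g_n}{s_{\ell j}}.\tag{A1}$$
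Every argument of $W_\ell$ and $f$ here is affine in $g_n$, with slope at most $s_{\ell n}/\kappa$ in absolute value. So for regular weights, any derivative of $U_{\ell j}$ of total order at most four is bounded by $C$ times one factor $s_{\ell n}$ for each differentiation in $g_n$.

Define $A_\ell(u)=\mathbb EU_{\ell j}$ and, taking $j\neq n$, $k_{\ell n}(u,\zeta)=\mathbb E[U_{\ell j}\mid g_n=\zeta]$. Then
$$\mathbb E[\varphi(z_\ell)W_\ell]=\int\varphi A_\ell,\qquad \mathbb E[\varphi(z_\ell)W_\ell\mid g_n=\zeta]=\int\varphi(u)k_{\ell n}(u,\zeta)\,du,$$
$$|A_\ell'''|\le C,\qquad|\partial_\zeta k_{\ell n}|+|\partial_u\partial_\zeta k_{\ell n}|\le Cs_{\ell n}.\tag{A2}$$

Let $\rho_{\ell m}=\sum_{n\ne n'}s_{\ell n}s_{mn}s_{\ell n'}s_{mn'}$, so that $H_2=\sum_{\ell,m}e_\ell e_m\rho_{\ell m}$. For a function $V$ of the shocks, let $\widetilde V=V-\mathbb EV-\sum_n(\mathbb E[V\mid g_n]-\mathbb EV)$.

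**Lemma A1.** *Let $V_\ell=\varphi_\ell(z_\ell)W_\ell$, with $W_\ell$ regular, $\int|\varphi_\ell|\le C$ and $|\varphi_\ell|\le C/h$. Then*
$$\operatorname{Var}\mathbb E[V_\ell\mid g_n]\le Cs_{\ell n}^2,\qquad|\mathbb E\widetilde V_\ell\widetilde V_m|\le C\rho_{\ell m}/h .$$
*Consequently $\operatorname{Var}\sum_\ell\omega_\ell\widetilde V_\ell\le CH_2/h$ and $\operatorname{Var}\sum_\ell\omega_\ell V_\ell\le C(H+H_2/h)$. The same holds with $e_\ell$ in place of $\omega_\ell$.*

*Proof.* The first bound follows from (A2). The density of $z_\ell$ is at most $B/\kappa$, so $\mathbb EV_\ell^2\le C/h$. By Cauchy–Schwarz, this gives the second bound when $\rho_{\ell m}\ge\kappa^6/4$.

Suppose instead that $\rho_{\ell m}<\kappa^6/4$. Then at most one $n$ has $s_{\ell n}s_{mn}>\kappa^3/2$. So two indices $j\in J_\ell$ have $s_{mj}\le\kappa^2/2$, and two indices $j\in J_m$ have $s_{\ell j}\le\kappa^2/2$. These four indices are distinct; call them private.

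Write $V=\sum_SV_S$ for the Hoeffding decomposition, the orthogonal expansion in which $V_S$ depends only on $g_S$ and integrates to zero in each of those coordinates. Grouping the sets $S$ by their two largest elements gives
$$\mathbb E\widetilde V_\ell\widetilde V_m=\sum_{n<n'}E_{nn'},\qquad E_{nn'}=\sum_{S\subset\{1,\dots,n-1\}}\mathbb E\big[V_{\ell,S\cup\{n,n'\}}V_{m,S\cup\{n,n'\}}\big].$$
Fix $n<n'$. Let $g'$ be a copy of $g$ that shares its coordinates below $n$ and is otherwise independent. Let $\Lambda(\zeta_1,\dots,\zeta_4)$ be the expectation of $V_\ell(g)V_m(g')$ with $(g_n,g_{n'},g'_n,g'_{n'})$ held at $(\zeta_1,\dots,\zeta_4)$.

For an independent copy $X^*$ of $X$, we have $\operatorname{Cov}(\phi_1(X),\phi_2(X))=\frac12\mathbb E[(\phi_1(X)-\phi_1(X^*))(\phi_2(X)-\phi_2(X^*))]$. Applying this in coordinates $n$ and $n'$ expresses $E_{nn'}$ as one quarter of an expected mixed fourth difference of $\Lambda$. Therefore
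$$|E_{nn'}|\le\sigma^4\sup|\partial_1\partial_2\partial_3\partial_4\Lambda| .$$

Some private index lies outside $\{n,n'\}$. By symmetry, say it is $j\in J_\ell$. Choose any $j'\in J_m\setminus\{n,n'\}$; then $j'\ne j$. In the integral defining $\Lambda$, change variables from $(g_j,g'_{j'})$ to $(z_\ell(g),z_m(g'))$. The Jacobian is constant and at least $s_{\ell j}s_{mj'}-s_{mj}s_{\ell j'}\ge\kappa^2/2$.

After this change, $\varphi_\ell$ and $\varphi_m$ do not depend on $\zeta$. The rest of the integrand is a constant times $W_\ell W_mf(g_j)f(g'_{j'})$. Its arguments are affine in $\zeta_1,\dots,\zeta_4$, with slopes bounded by $C$ times $s_{\ell n},s_{\ell n'},s_{mn},s_{mn'}$ respectively. Hence
$$|\partial_1\partial_2\partial_3\partial_4\Lambda|\le Cs_{\ell n}s_{\ell n'}s_{mn}s_{mn'}\int|\varphi_\ell|\int|\varphi_m| .$$
Summing over $n<n'$ proves the second bound. Summing over $\ell$ and $m$ gives the variance bounds. ∎

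### A.2 Balance

Call the weights *$\eta$-balanced* if, for all $\ell$, $n$ and $u\in I$,
$$|A_\ell(u)-1|\le\eta,\qquad\operatorname{Var}\big[k_{\ell n}(u,g_n)-\lambda_\ell(u)s_{\ell n}g_n\big]\le\eta^2s_{\ell n}^2 .$$
This is an approximate form of (1).

**Lemma A2.** *For each $\eta>0$ there are $M\ge1/\eta$ and $\delta_0>0$, depending only on $(\eta,B,\kappa,f_0,I)$, such that the weights (4) are $\eta$-balanced for every fixed $p$ with $\|p-f\|_{C^3}\le\delta_0$.*

*Proof.* First take $p=f$, and drop the index $\ell$. Put $\lambda_q=(u-\mu_q)/(\sigma_q^2c)$. The fourth-moment bound gives $|\mu_q-\mu|+|\sigma^2_q-\sigma^2|+|\lambda_q-\lambda|\le C_0/M$ on $I$.

For $n\notin J$, Proposition 1 gives $k_n(u,\zeta)=\mathbb E[\chi_M(\tau)(1+\lambda_q\tau^\circ)\mid g_n=\zeta]$. Since $|\chi_M'|\le C_0/M$ and $\chi_M'$ is supported on $M\le|\tau|\le2M$,
$$|\partial_\zeta k_n-\lambda s_{\ell n}|\le C_0s_{\ell n}\big[\Pr(|\tau|\ge M\mid g_n=\zeta)+1/M\big]\le C_0s_{\ell n}\frac{1+|\zeta|}{M}.$$
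Integrating from $0$ to $g_n$ bounds the required variance by $C_0s_{\ell n}^2/M^2$.

For $n\in J$, Proposition 1 gives $k_n(u,\zeta)=\frac{q(\zeta)}{f(\zeta)}[\alpha_0+\alpha_1(\zeta-\mu_q)]$, where
$$\alpha_0=A(u)=\mathbb E[\chi_M(\tau)(1+\lambda_q\tau^\circ)],\qquad
\alpha_1=\frac{s_{\ell n}\,\mathbb E[\chi_M(\tau)(1+\lambda_q\tau^\circ)(u-\mu_q-\tau^\circ)]}{\sigma_q^2|a|^2}.$$
We have $\mathbb E\tau^4\le B$ and $\operatorname{Var}\tau=\sigma^2(c-|a|^2)$. So as $M\to\infty$, uniformly, $\alpha_0\to1$ and
$$\alpha_1\to s_{\ell n}\frac{u-\mu-\lambda\sigma^2(c-|a|^2)}{\sigma^2|a|^2}=\lambda s_{\ell n}.$$
Since $q/f=\chi_M/\mathbb E\chi_M(g_n)$, it follows that $k_n(u,g_n)-1-\lambda s_{\ell n}(g_n-\mu)\to0$ in $L^2$, uniformly. Because $s_{\ell n}\ge\kappa$, the weights with $p=f$ are $\eta/2$-balanced for large $M$.

Now fix such an $M$. Formula (4) is built from $p$ by products, integrals, reciprocals of quantities bounded away from zero, and at most two derivatives. Replacing $f$ by a nearby $p$ therefore changes $W$ by at most $C\|p-f\|_{C^3}$ in $C^1$ norm, where $C$ does not depend on $\mathcal P$. By (A1), this changes $A$ by at most $C\delta_0$ and $\partial_\zeta k_n$ by at most $C\delta_0s_{\ell n}$. Taking $\delta_0$ small completes the proof. ∎

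### A.3 The Normalization

Let $F$ be the distribution function of the shocks, $\hat F(\zeta)=\sum_ns_n\mathbf 1[g_n\le\zeta]$, $\Delta=\hat F-F$ and $\delta=\int|\Delta|$. Since $\mathbb E\Delta^2=HF(1-F)$,
$$\mathbb E\delta\le\int\big(\mathbb E\Delta(\zeta)^2\big)^{1/2}d\zeta\le C_0\sqrt H.\tag{A3}$$
For Lipschitz $\phi$ we have $\int\phi\,d\Delta=-\int\phi'\Delta$, and so $|\int\phi\,d\Delta|\le\delta\sup|\phi'|$. Put $\gamma_\ell=\sum_n\partial_\zeta k_{\ell n}$, which is bounded by $C$.

**Lemma A3.** *For fixed regular weights, uniformly in $\ell$ and $u$,*
$$\hat A_\ell(u)-A_\ell(u)=-\int\gamma_\ell(u,\zeta)\Delta(\zeta)\,d\zeta+o_p(\sqrt H).$$

*Proof.* Relabel the shocks so that $J_\ell=\{N-2,N-1,N\}$. Expand the product measure $(dF+d\Delta)^{\otimes N}$ in the definition of $\hat A_\ell$.

The term with no factor $d\Delta$ is $A_\ell(u)+O(b^3)$, by (A2) and the choice of $\psi$. The terms with one such factor sum to $-\int\gamma_\ell\Delta+O(\delta b)$, again by (A2).

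Group the remaining terms by the two largest indices $n<n'$ that carry $d\Delta$. Each group sums to a product measure with $d\hat F$ below $n$, $d\Delta$ at $n$ and $n'$, and $dF$ elsewhere. Unless $(n,n')=(N-1,N)$, some $j\in J_\ell$ carries $dF$. Integrating that coordinate by (A1) bounds the group by $C\delta^2s_{\ell n}s_{\ell n'}$, uniformly in $b$.

In the exceptional group, split $d\hat F=dF+d\Delta$ at coordinate $N-2$. The first part is $O(\delta^2)$ as before. The second is $O(\delta^3b^{-4})$, by differentiating the integrand directly in three coordinates.

The total remainder is at most $C(b^3+\delta b+\delta^2+\delta^3b^{-4})=O_p(H^{3/5})$. ∎

### A.4 Proposition 2

Fix $\eta\le1/2$, and take $M$ and $\delta_0$ from Lemma A2. By the Arzelà–Ascoli theorem, the densities allowed by Assumption 1 have a finite $\delta_0/2$-net in $\|\cdot\|_{C^3}$ consisting of smooth positive functions. Let $\mathcal P$ be this net.

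*A fixed pilot.* Fix $p\in\mathcal P$ within $\delta_0$ of $f$, so that $A_\ell\ge1/2$ on $I$. Let $V_\ell=K(z_\ell)y_\ell W_\ell/A_\ell(z_\ell)$. Then $\sum_\ell\omega_\ell\mathbb EV_\ell=\theta$. By Lemma A1 and Assumption 3,
$$\sum_\ell\omega_\ell V_\ell-\theta=\sum_n\Pi_n(g_n)+o_p(\sqrt H),$$
where
$$\Pi_n(\zeta)=\sum_\ell\omega_\ell\int K(u)y_\ell(u)\frac{k_{\ell n}(u,\zeta)-A_\ell(u)}{A_\ell(u)}\,du$$
has mean zero under $F$.

Lemma A3 shows that $\hat A_\ell-A_\ell=O_p(\sqrt H)$ uniformly. Also $\sum_\ell\omega_\ell|V_\ell|=O_p(1)$. Expanding $A_\ell/\hat A_\ell$ therefore gives
$$\hat\theta=\sum_\ell\omega_\ell V_\ell+\int\Gamma(\zeta)\Delta(\zeta)\,d\zeta+o_p(\sqrt H),\qquad\Gamma(\zeta)=\sum_\ell\omega_\ell V_\ell\frac{\gamma_\ell(z_\ell,\zeta)}{A_\ell(z_\ell)} .$$
By Lemma A1, $\operatorname{Var}\Gamma(\zeta)=O(H)$ uniformly in $\zeta$. By Cauchy–Schwarz and (A3), replacing $\Gamma$ by its mean costs $O_p(H)$. That mean is $\Pi'(\zeta)$, where $\Pi=\sum_n\Pi_n$. Since $\int\Pi'\Delta=-\sum_ns_n\Pi(g_n)$,
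$$\hat\theta-\theta=\sum_n\big[\Pi_n(g_n)-s_n\Pi(g_n)\big]+o_p(\sqrt H).\tag{A4}$$
The subtracted term is the effect of estimating a propensity score, as in Hirano, Imbens and Ridder (2003).

By balance, $(k_{\ell n}-A_\ell)/A_\ell$ is within $C_0\eta s_{\ell n}$ of $\lambda_\ell s_{\ell n}(\zeta-\mu)$ in $L^2(F)$. Since $\omega_\ell\lambda_\ell(u)=e_\ell(u-\mu)/(\sigma^2\bar c)$, Minkowski's inequality shows that $\Pi_n$ is within $C_0\eta s_n$ of $r_n(\zeta-\mu)$. Thus (A4) becomes
$$\hat\theta-\theta-\sum_nR_n(g_n-\mu)=\sum_nd_n^{\,p}(g_n)+o_p(\sqrt H),\tag{A5}$$
where $d_n^{\,p}(g_n)$ has mean zero and variance at most $C_0\eta^2s_n^2$.

*The estimated pilot.* The bias of $\hat f$ in $C^3$ is $O(N_0^{-1/10})$. Integration by parts bounds its stochastic error by $CN_0^{4/10}$ times the Kolmogorov distance of the pilot sample from $F$, which is $O_p(N_0^{-1/2})$. So the selected $p$ is within $\delta_0$ of $f$ with probability tending to one.

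The net is finite, so the $o_p$ terms in (A5) are negligible for all such $p$ at once. The same is true of the part of $\sum_nd_n^{\,p}(g_n)$ contributed by the pilot shocks, because their $s_n^2$ sum to at most $HN_0/N$. The other shocks are independent of the pilot. Given the pilot, their contribution has mean zero and variance at most $C_0\eta^2H$.

*Tuning.* Let $\varrho=H+H_2/(hH)$. All the remainders above vanish uniformly as $\varrho\to0$. Take $\eta=1/i$ for $i\ge2$. By Chebyshev's inequality there is $\varrho_i>0$ such that, with the tuning for this $\eta$ and whenever $\varrho\le\varrho_i$,
$$\Pr\Big(\Big|\hat\theta-\theta-\sum_nR_n(g_n-\mu)\Big|>\sqrt{H/i}\Big)\le C_0/i .$$
Choose the $\varrho_i$ decreasing to zero. Use the tuning for the largest $i$ with $\varrho\le\varrho_i$, or for $i=2$ if there is none. Then $i\to\infty$, and (5) follows. ∎

### A.5 Proposition 4

Fix $M$, and let $r_n^\circ$ be $\hat r_n$ computed with the true $(f,\mu,\sigma^2)$. It equals $\sum_\ell e_\ell s_{\ell n}V_{\ell,j(\ell,n)}/(\sigma^2\bar c)$, where
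$$V_{\ell j}=K(z_\ell)(z_\ell-\mu)\,y_\ell\,\frac{s_{\ell j}\chi_M(g_j)}{f(g_j)} .$$
The last factor is a regular weight. For $n\ne j$, (A1) and the inequality $1-\chi_M(\zeta)\le|\zeta|/M$ give
$$\big|\mathbb E[V_{\ell j}\mid g_n]-y_\ell^\dagger\big|\le C_0(1+|g_n|)/M .$$
Hence $\mathbb E(\mathbb E[r_n^\circ\mid g_n]-r_n)^2\le C_0s_n^2/M^2$. The remaining variance comes from the Hoeffding components other than $\{n\}$. By Lemma A1,
$$\sum_n\mathbb E\operatorname{Var}(r_n^\circ\mid g_n)\le C\sum_n\sum_{\ell,m}e_\ell e_ms_{\ell n}s_{mn}\Big(\sum_{n'\ne n}s_{\ell n'}s_{mn'}+\frac{\rho_{\ell m}}h\Big)\le\frac{CH_2}h .$$

Next, $\sigma^2\bar c\sum_nr_n^\circ$ is an $e_\ell$-weighted sum of convex combinations of the $V_{\ell j}$, $j\in J_\ell$. So $\sum_nr_n^\circ$ has bias at most $C_0/M$ and, by Lemma A1, variance $O(H)$. With $R_n^\circ=r_n^\circ-s_n\sum_{n'}r^\circ_{n'}$, these bounds give
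$$\mathbb E\sum_n(R_n^\circ-R_n)^2\le C_0H/M^2+o(H).$$

The estimates $\hat\mu$ and $\hat\sigma^2$ are consistent, and so is $\hat f$, uniformly on $[-2M,2M]$. Therefore $|\hat r_n-r_n^\circ|\le o_p(1)\,\bar r_n$ uniformly in $n$, where
$$\bar r_n=\sum_\ell e_\ell s_{\ell n}|K(z_\ell)|\,s_{\ell j}\chi_M(g_j)/f(g_j).$$
The same calculation gives $\sum_n\bar r_n^2=O_p(H)$ and $\sum_n\bar r_n=O_p(1)$. It follows that
$$\limsup\Pr\Big(\sum_n(\hat R_n-R_n)^2>H/M\Big)\le C_0/M .$$
The $i$th tuning in Appendix A.4 has $M\ge i$. Reducing the thresholds $\varrho_i$ if necessary proves the first claim.

Under the additional conditions, $\max_nR_n^2/\sum_nR_n^2\to0$, so Lyapunov's theorem applies to (5). The first claim gives $\widehat{se}^{\,2}/(\sigma^2\sum_nR_n^2)\to_p1$. ∎

### A.6 Proposition 5

Let $\nu$ be a vector of iid draws from the density $\cos^2(\pi x/2)$ on $[-1,1]$, independent of $g$. Shifting one coordinate by $r$ changes the square root of this density by at most $\pi|r|/2$ in $L^2$. Squared Hellinger distance is subadditive over products. So for any fixed vector $d$,
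$$\mathrm{TV}(\nu,\nu+d)\le\pi|d|/2 .\tag{A6}$$

*(a)* Here $H=1/N$, $H_2=1/(4N(N-1))$ and $h=1$, so Assumption 3 holds. Put $v_n(u)=\nu_{n1}\cos u+\nu_{n2}\sin u$, and give the pair $\{n,n'\}$ the response $(v_n+v_{n'})/2$. Let $\bar g$ be the sample mean of the shocks. Direct calculation gives
$$Z:=\theta+\sum_nR_ng_n=\frac1N\sum_n\int_1^2v_n(u)\Big[1+\frac{N-2}{N-1}\,u\,(g_n-\bar g)\Big]du .$$
If (5) held uniformly, we would have $\hat\theta-Z=o_p(N^{-1/2})$ under the joint law of $(g,\nu)$.

Now shift $(\nu_{n1},\nu_{n2})$ by $(\sin g_n,-\cos g_n)/(\pi\sqrt N)$. This adds $\sin(g_n-u)/(\pi\sqrt N)$ to $v_n(u)$. The data do not change, because the two added terms cancel at $u=(g_n+g_{n'})/2$. By (A6), applied given $g$, the joint law moves by at most $1/2$ in total variation.

Let $Z'$ be the shifted value of $Z$. For every $\epsilon>0$, the same $\hat\theta$ is then within $\epsilon N^{-1/2}$ of both $Z$ and $Z'$ with probability at least $1/2-o(1)$. But
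$$\sqrt N(Z'-Z)\to_p\frac1\pi\int_1^2\mathbb E[\sin(g_1-u)(1+ug_1)]\,du=\frac{e^{-1/2}}{\pi}\int_1^2(u\cos u-\sin u)\,du<0,$$
which is a contradiction.

*(b)* Let $y_\ell(u)=\beta u+\sum_ns_{\ell n}\nu_n$, with $\beta=0$ or $\beta=\beta_1=1/(\pi B^{1/4}\sqrt N)$. The data are a function of $(g,\nu+\beta g)$. By (A6), their two laws differ by at most $\pi\beta_1\mathbb E|g|/2\le1/2$ in total variation. The targets differ by $\beta_1|\int uK|$. Under one of the two laws, any estimator therefore errs by at least half this amount with probability at least $1/4$. The same must hold for some fixed $\nu$.

*(c)* Let $y_\ell(u)$ equal $\nu_\ell+d$ on the window and zero elsewhere, with $d=0$ or $d=d_1=c_1(Lh)^{-1/2}$. The expected number of instruments in the window is at most $BLh/\kappa$. By (A6), for small $c_1$ the two laws of the data are within $1/2$ in total variation. The target is $d+O_p(L^{-1/2})=d+o_p(d_1)$. As in (b), the error is at least $d_1/3$ with probability at least $1/4-o(1)$ for some fixed potential outcomes. ∎
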